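# A Lossless Reduction of the Steiner Forest Problem to Bounded Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Steiner forest problem we seek a cheapest forest that connects each of several terminal sets. A central difficulty is that we do not know which sets share a tree. We show that this choice can be confined to groups of constantly many terminals, at a loss of a factor 1+ε. Our main theorem is a deterministic polynomial-time Turing reduction, for every fixed ε > 0, from arbitrary instances to instances whose terminal distances all lie within a constant factor of each other. It preserves approximation ratios up to 1+ε. Consequently, the general problem is no harder to approximate than its restriction to unit-cost graphs of bounded diameter, and it reduces to a covering problem with sets of bounded size. As an application we give a randomized (1.65+ε)-approximation for all instances. The best published ratio is 1.994.

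**Keywords and phrases** Steiner network problems, approximation-preserving reductions, linear programming

## 1 Introduction

An instance of the Steiner forest problem consists of a graph G = (V,E) with edge costs and terminal sets T¹,…,T^K ⊆ V. We must buy a cheapest set of edges under which each terminal set lies in one connected component. The case K = 1 is the Steiner tree problem. For K > 1, several terminal sets may share a tree, and the input does not say which of them should. Schmidt, Zey and Margot [16] trace the weakness of the directed cut relaxation on forests to this uncertainty. Like Magnanti and Raghavan [15], they let the linear program choose the grouping, and they ask for bounds that are much better than a factor of 2.

Approximation algorithms meet the same obstacle. Most good Steiner tree algorithms rest on the theorem of Borchers and Du [7], by which a near-optimum tree can be assembled from pieces with constantly many terminals. Such pieces can be enumerated and optimized exactly. For forests, Gupta and Traub [11] can use this restriction only for terminals that stay active together in a primal-dual process. One long path of an optimum forest may share edges with arbitrarily many short connections.

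The obstacle disappears if the *spread* of the instance, the ratio of the largest to the smallest distance between two terminals, is bounded. A tree then either has few terminals, so that it can be enumerated, or is expensive enough to be joined to a common root at negligible extra cost.

**Our contribution.** We prove that bounded spread can be assumed without loss of generality. For every fixed ε > 0 there is a constant Δ such that a polynomial-time ρ-approximation for spread at most Δ yields a polynomial-time (1+ε)ρ-approximation for all instances (Theorem 5). The same holds for unit-cost graphs of bounded diameter (Corollary 6) and for a set cover formulation with sets of bounded size (Corollary 8).

The reduction treats the distance scales from short to long. It keeps small trees revocable, and offers the next scale new edges priced at the marginal cost of rebuilding them. The main step shows that the optima of the successive subproblems add up to almost the original optimum.

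To demonstrate the use of the reduction, we derive a randomized (1.65+ε)-approximation for all instances (Theorem 11). The running times are polynomial for fixed ε, but the exponents are very large.

**Related work.** The primal-dual algorithms of [1, 10] have ratio 2. Ahmadi et al. [3] were the first to go below 2, and Gupta and Traub [11] reached 1.994. Lu and An [14] and Alimi, Byrka and Łukasiewicz [4] show that a bidirected relaxation has integrality gap below 2. The bound in [4] is 2 − 1/115000, and it carries over to the formulation of [16].

The closest result to ours is due to Li, Zeng, Zhang and Zhang [13]. They reduce the Steiner *tree* problem to instances in which the edges of the terminal spanning tree have comparable costs, and obtain the ratio 1.288. Their subproblems are independent of each other. Section 2 shows why this approach fails for forests. The clustering of Bateni, Hajiaghayi and Marx [6] also splits a forest instance at small loss, but it does not bound the spread. Our random boundaries are an instance of Baker's shifting technique [5].

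Section 4 builds on several known ideas. Rooted groups sampled by exponential clocks come from [13], and random witness trees from Byrka et al. [8]. Deleting the only edge with which an optimum tree leaves a moat, and then recursing, goes back to Ahmadi et al. [2, 3]. Lemma 9 is a variant of the contraction lemmas in [11, 4].

**Notation.** Graphs are connected and have positive integer costs c; edges of cost zero can be contracted. We write d for the distance in G, and δ(U) for the set of edges with exactly one end in U. The *components* of F ⊆ E are those of (V,F). The minimum cost of a tree spanning J ⊆ V is smt(J). It can be computed in polynomial time when |J| is bounded [9]. By trying all groupings, so can an optimum forest for boundedly many terminals.

**The Steiner forest problem.** We assume that the terminal sets are disjoint and have at least two elements. A vertex set *splits* a terminal set if it contains some but not all of its elements. It is *closed* if it splits no terminal set, and *open* otherwise. Let ν(F) be the number of open components of F. Then F is feasible if and only if ν(F) = 0. Adding edges never increases ν, and ν is never 1. The optimum cost of an instance I is opt(I).

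An instance is *μ-separated* if any two terminals have distance at least μ. In such an instance, a tree with j ≥ 2 terminals costs at least jμ/2, as one sees by walking around it.

## 2 Separating the scales of an instance

The obvious plan is to connect the short demands first, contract the result, and continue with the longer ones. The following example defeats it.

Take a path u₀,…,u_N whose edges cost 2. For i = 1,…,N, add a terminal set {a_i,b_i}, edges u_{i−1}a_i and u_ib_i of cost 1, and an edge a_ib_i of cost 4. Finally, add the terminal set {u₀,u_N}. The edges of cost 1 and 2 form a solution of cost 4N. For the short sets alone, the edges a_ib_i are an optimum solution, also of cost 4N. After contracting them, we must pay another 2N for the long set. We lose a factor of 3/2, however far apart the two scales are.

Thus the solution for the short scales has to remain negotiable. We first define the problem that it solves. For an integer r ≥ 1, put

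$$\mathrm{val}_r(F) := c(F) + r\,\nu(F), \qquad \mathrm{opt}_r(I) := \min_{F\subseteq E}\mathrm{val}_r(F).$$

Let I^r arise from I by adding a new vertex and joining it to every terminal by an edge of cost r.

► **Lemma 1.** *We have opt(I^r) = opt_r(I). Deleting the new edges from a feasible solution F⁺ of I^r leaves a set F with val_r(F) ≤ c(F⁺). If I is μ-separated and μ ≤ r, then I^r has spread at most 2r/μ.*

**Proof.** Any F ⊆ E becomes feasible for I^r if we add one new edge at each open component. Conversely, every open component of F⁺ ∩ E must be incident with a new edge of F⁺. All terminal distances in I^r lie in [μ, 2r]. ◀

A forest B is *R-clean* if each component with an edge contains a terminal, and any two open components have distance more than R in G/B. Any edge set can be made R-clean in polynomial time without increasing val_R. We first delete superfluous edges. Then, as long as two open components have distance at most R in G/B, we add a shortest path between them, which lowers ν. The components of B that contain terminals are called the *trees* of B.

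## 3 A reduction for the Steiner forest problem

Fix ε ≤ 1/200 with 1/ε integral, and let Γ := ε^{−6/ε}. One step of the reduction receives a μ-separated instance I, an integer r ≥ μ, and an R-clean forest B, where R := Γr. We write b := val_R(B). The step produces a *residual instance* I′.

The intervals (rε^{−6j}, rε^{−6(j+1)}] for 0 ≤ j < 1/ε are disjoint. Hence we can choose Λ = rε^{−6j} such that the closed trees of B with cost in (Λ, Λε^{−6}] have total cost at most εb. We call these trees *medium*. Closed trees of cost at most Λ are *small*. All other trees, including the open ones, are *hubs*.

Put S := Λε^{−5}, and let m be the number of hubs. Since S/ε ≤ R, each hub contributes at least S/ε to b. Therefore

$$mS \le \varepsilon b. \tag{1}$$

A *shortcut* from u to v is a triple (u,v,Σ) with the following properties:

- Σ is a nonempty set of small trees with total cost c(Σ) ≤ S/ε.
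- The vertex v and all vertices of these trees are within distance 2S of u.

Let Q be a cheapest edge set of G that connects u to v and connects every terminal set in the trees of Σ. The *weight* of the shortcut is w := max{0, c(Q) − c(Σ)}.

A *chain* is a walk made of edges of G and at most L := ⌈S/(εμ)⌉ shortcuts whose sets Σ are pairwise disjoint. Its weight is the sum of its edge costs and shortcut weights.

To obtain I′, we add for all x,y ∈ V a *chain edge* xy. Its cost is 10S plus the minimum weight of a chain from x to y. We then contract all hubs and all medium trees, delete loops, and keep the cheapest of any parallel edges. The terminal sets of I′ are the images of those that B fails to connect, merged where they overlap. Thus the terminals of I′ are the open trees of B.

► **Lemma 2.** *The instance I′ is r-separated. It can be computed in polynomial time if ε is fixed and r/μ is bounded by a constant.*

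**Proof.** A path between two terminals of I′ either uses a chain edge, of cost at least 10S ≥ r, or has cost more than R because B is clean. The trees of a shortcut contain at most 2S/(εμ) terminals. This number and L are bounded by constants. So we can enumerate all shortcuts with their sets Q, and all sequences of at most L shortcuts, which we link by shortest paths. ◀

Different chains may want to rebuild the same small tree. The surcharge of 10S pays for resolving these conflicts.

► **Lemma 3.** *From any edge set F′ of I′ we can compute F ⊆ E with c(F) ≤ c(B) + c(F′) and ν(F) ≤ ν(F′).*

**Proof.** We build an edge set P, initially empty, by processing the chains of F′ one at a time. *Executing* a shortcut means adding its set Q to P. The first vertex of an executed shortcut is an *anchor*.

A shortcut of the current chain is *blocked* if it shares a tree with a shortcut executed in an earlier chain. We assign to it the anchor of one such shortcut. This anchor is within distance 4S of the start of the blocked shortcut, and within distance 6S of its end.

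We follow the chain, adding its ordinary edges to P and executing its unblocked shortcuts. Suppose we reach a blocked shortcut σ. Let σ′ be the last blocked shortcut of the chain whose anchor was connected to that of σ before this chain was processed; possibly σ′ = σ. We add shortest paths from the start of σ to its anchor, and from the anchor of σ′ to the end of σ′. We continue from there. This *jump* costs at most 10S. Eventually P connects the two ends of the chain.

If a chain makes j jumps, it joins j different components that contained anchors. All its new anchors lie in the resulting component. The number of components with an anchor therefore increases by at most 1 − j. This number starts at zero and is never negative, so there are at most as many jumps as chains.

Let F consist of P, the ordinary edges of F′, and all trees of B that belong to no executed shortcut. The executed shortcuts have disjoint sets Σ, and each satisfies c(Q) ≤ w + c(Σ). This gives the cost bound.

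Every terminal set connected by B is connected by F. Moreover, two open trees of B that are connected by F′ are connected by F. An open component of F thus contains one open tree of B and misses another that meets the same terminal set. The component of F′ containing the first tree is then open. Different components of F lead to different components of F′. ◀

**Strength of the residual instance.** We now show that I′ is cheaper than I by almost the whole optimum of the short scales. The forest B may have nothing in common with an optimum solution.

► **Theorem 4.** *opt(I′) + opt_r(I) ≤ opt(I) + 66εb.*

**Proof.** Let F* be an optimum forest for I. We extract its long paths and draw a tube around them. Using F* inside the tube and B outside gives a solution of I′. Using B inside and F* outside gives a bound on opt_r(I). Put

$$h := \Lambda/\varepsilon, \qquad D := \Lambda/\varepsilon^3, \qquad \ell := D/\varepsilon = \varepsilon S.$$

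*Step 1: The skeleton.* Let Ḡ be G with each hub contracted. Put c̃(e) := εc(e) for e ∈ F*, and c̃(e) := c(e) otherwise. Consider the sets X ⊆ E that, for each terminal set, connect in Ḡ all hubs meeting it. Choose one that minimizes c̃(X) + Dκ(X), where κ(X) counts the components of X in Ḡ that contain a hub.

Then X is a forest in Ḡ whose leaves are hubs. If X is empty, I′ has no terminals and the theorem holds. So assume X ≠ ∅, and let V(X) be the set of ends in G of its edges.

Let Y := F* ∖ X. Since F* is a candidate for X, and Dm ≤ εb by (1),

$$c(X\setminus F^*) \le \varepsilon c(Y) + \varepsilon b.$$

The set X ∪ B is feasible for I, so c(Y) ≤ c(X∖F*) + b. Together these inequalities give

$$c(Y)\le 2b, \qquad c(X)+c(Y)\le \mathrm{opt}(I)+3\varepsilon b. \tag{2}$$

Cut X at the hubs and at its vertices of degree at least three. This yields at most 2m paths of G, the *branches*. Their interior vertices lie in no hub and have degree two in X.

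*Claim A. Let x be a vertex of a branch P whose distance along P from both ends exceeds ℓ. Let x′ lie in a hub or in V(X), with d(x,x′) < D. Then x′ is an interior vertex of P, at distance less than ℓ from x along P.*

Let N be a shortest x–x′ path, so that c̃(N) < D. If X did not connect x to x′ in Ḡ, adding N would lower κ and improve X. Hence X contains an x–x′ path in Ḡ. It begins with a subpath P′ of P that leads from x either to x′ or to an end of P. Replacing P′ by N disconnects no two hubs. Therefore εc(P′) ≤ c̃(P′) ≤ c̃(N) < D, that is, c(P′) < ℓ. So P′ cannot reach an end of P, and the claim follows.

*Step 2: The pieces.* Root the trees of Y and scan their edges from the bottom up. Delete an edge if its cost plus the height of the remaining subtree below it exceeds h. Each deleted edge accounts for a path of cost more than h, and these paths are edge-disjoint. By (2), at most 2b/h edges are deleted.

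The components of the remaining edge set, including isolated vertices, are the *pieces*. Each has diameter at most 2h. A piece is *broken* if it is incident with a deleted edge, so at most 4b/h pieces are broken. An unbroken piece that avoids V(X) is a component of F*, and hence closed.

*Step 3: The tube.* For each small tree A, fix a vertex a_A of A and a nearest vertex x_A ∈ V(X). Put d_A := d(a_A,x_A). Choose t uniformly from [5h, 5h + h/ε] and θ uniformly from [0,S). On each branch, measure positions by length from one end. The positions θ + iS with i ∈ ℤ are the *marks*.

Call A *borderline* if |d_A − t| ≤ 4h, or if x_A is an interior vertex of a branch and its position is within ℓ of a mark. This has probability at most 8ε + 2ε. Fix t and θ so that the borderline trees have total cost at most 10εb.

Consider a branch P and an interval [θ+iS, θ+(i+1)S) contained in (ℓ, c(P)−ℓ). The vertices with positions in this interval, if there are any, form a subpath of cost at most S. We call it a *segment*. Every other vertex of V(X) lies on a *stub*, a maximal subpath of cost at most 2S that starts at an end of a branch. There are at most 4m stubs.

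For a segment σ, let Σ_σ be the set of small trees A that are not borderline and satisfy d_A < t and x_A ∈ σ. These sets are pairwise disjoint.

*Claim B. Suppose a piece W contains (i) a vertex of a segment σ, or (ii) a terminal of a tree in Σ_σ. Then W meets no hub, and every small tree that has a terminal in W and is not borderline belongs to Σ_σ. In case (ii), also W ∩ V(X) ⊆ σ.*

In case (i), let x be the vertex in question and put p := x. In case (ii), let A be the tree in question and put x := x_A and p := a_A. In both cases x ∈ σ and d(p,x) < t − 4h.

Let A′ be any small tree with a terminal in W. The vertex a_{A′} and all vertices of W are within distance 2h + 2Λ ≤ 4h of p. They therefore have distance less than t from x. Since 2t < D, Claim A shows that W meets no hub.

Furthermore, d_{A′} < t and d(x,x_{A′}) < 2t. By Claim A, x_{A′} is an interior vertex of the same branch and lies within ℓ of x. If A′ is not borderline, no mark lies within ℓ of x_{A′}, so x_{A′} ∈ σ and A′ ∈ Σ_σ. In case (ii), no mark lies within ℓ of x, so Claim A places all of W ∩ V(X) in σ. This proves Claim B.

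*Step 4: A solution of I′.* Call σ *heavy* if c(Σ_σ) > S/ε, and *useful* if Σ_σ ≠ ∅ and σ is not heavy. There are at most εb/S heavy segments and at most b/μ useful ones. All sums below range over the useful segments.

Let σ be useful, with first vertex u and last vertex v. Since S + t + Λ ≤ 2S, the triple (u,v,Σ_σ) is a shortcut. Denote its edge set by Q_σ and its weight by w_σ. Let Y_σ be the union of the pieces that contain a terminal of a tree in Σ_σ, and let n_σ of these pieces be broken. By Claim B, no piece belongs to two sets Y_σ.

Consider the components of σ ∪ Y_σ that split a terminal set of Σ_σ. By Claim B and Step 2, each of them contains σ or is a broken piece. Two terminals of such a set have distance at most Λ. Joining two separated ones lowers the number of these components, so n_σ paths suffice to remove them all. Hence

$$c(Q_\sigma)\le c(\sigma)+c(Y_\sigma)+\Lambda n_\sigma, \qquad\text{where}\quad \sum \Lambda n_\sigma\le 4\varepsilon b. \tag{3}$$

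Replace each useful segment of X by its shortcut, and cut the branches into chains with at most L shortcuts each. We need at most 2m + b/(μL) chains. By (1) and the choice of L, their surcharges total at most 30εb. The corresponding chain edges are feasible for I′, so

$$\mathrm{opt}(I')\le c(X)-\sum c(\sigma)+\sum w_\sigma+30\varepsilon b. \tag{4}$$

*Step 5: A solution for the short scales.* Let F be the union of the following sets.

- (a) For each useful σ, the cheaper of Q_σ and the union of the trees in Σ_σ. This costs c(Q_σ) − w_σ.
- (b) All medium and all borderline trees, of total cost at most 11εb.
- (c) All pieces that lie in no Y_σ with σ useful.
- (d) All heavy segments and all stubs, of total cost at most εb + 8mS ≤ 9εb.

Let C be an open component of F, and let v ∈ C belong to a terminal set that C splits. Because of (a) and (b), the tree of B containing v is either a hub, or a small tree that is not borderline and lies in no Σ_σ with σ useful.

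Let W be the piece containing v. By Claim B, W is included under (c), and any segment that it meets is heavy. Since v ∈ W ⊆ C, the piece W is open. It is therefore broken, or meets a heavy segment or a stub. So every open component of F contains a broken piece, a heavy segment or a stub. As r ≤ Λ = εh and r ≤ S, we obtain

$$r\,\nu(F)\le r\,(4b/h+\varepsilon b/S+4m)\le 9\varepsilon b.$$

Consequently,

$$\mathrm{opt}_r(I)\le \sum \big(c(Q_\sigma)-w_\sigma\big)+c(Y)-\sum c(Y_\sigma)+29\varepsilon b. \tag{5}$$

Adding (4) and (5), and applying (3) and then (2), proves the theorem. ◀

**The reduction.** Theorem 4 credits us with opt_r, whereas B is charged at the larger penalty R. We choose r so that the difference is small.

► **Theorem 5.** *For every fixed ε₀ > 0 there are a constant Δ and a deterministic polynomial-time algorithm with the following property. Given any Steiner forest instance I, it requests solutions to instances of spread at most Δ. If all answers are ρ-approximate, it returns a feasible solution of cost at most (1+ε₀)ρ·opt(I).*

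**Proof.** We may assume ρ ≤ 2, by also running a 2-approximation [1] on each request. Put s_i := Γ^{i/ε} and I₁ := I. In round i ≥ 1 we have an s_{i−1}-separated instance I_i.

For j = 0,…,1/ε, we request a solution of I_i^r with r = s_iΓ^j. By Lemma 1, these instances have spread at most Δ := 2Γ^{2/ε}. The answers give edge sets whose values f_j under the respective penalties satisfy f_j ≤ ρ·opt_{s_iΓ^j}(I_i).

By telescoping, some j < 1/ε has f_{j+1} − f_j ≤ εf_{1/ε}. Put r_i := s_iΓ^j. Let B_i be the edge set with index j+1, made Γr_i-clean, and let b_i := val_{Γr_i}(B_i). Then

$$b_i\le \rho\,\mathrm{opt}_{r_i}(I_i)+\varepsilon\rho\,\mathrm{opt}_{s_{i+1}}(I_i). \tag{6}$$

Let I_{i+1} be the residual instance for I_i, r_i and B_i, with μ = s_{i−1}. By Lemma 2, it is s_i-separated.

Distances never increase from round to round. Once s_i exceeds the total edge cost of I, the clean forest B_i has no open tree. Then I_{i+1} has no terminals, and we stop with B_{i+1} = ∅ and b_{i+1} = 0. Thus the number of rounds and the encoding lengths of all costs are polynomial. The instances I_i have no more vertices than I.

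Applying Lemma 3 backwards through the rounds gives a feasible solution of I of cost at most b̄ := Σ_i b_i. Applying it to B_{i+1} alone shows that opt_{s_{i+1}}(I_i) ≤ b_i + b_{i+1}. Theorem 4 telescopes to Σ_i opt_{r_i}(I_i) ≤ opt(I) + 66εb̄. Summing (6) now gives

$$\bar b\le \rho\,\mathrm{opt}(I)+68\rho\varepsilon\,\bar b.$$

It remains to choose ε with (1 − 136ε)^{−1} ≤ 1 + ε₀. ◀

### 3.1 Two simpler forms of the problem

Consider an instance with n terminals whose terminal distances lie in [μ, Δμ]. Its optimum is at least nμ/2.

► **Corollary 6.** *Theorem 5 remains true if the requests must be instances on unit-cost graphs whose diameter is bounded by a constant depending on ε₀.*

**Proof.** Replace the graph of a request by its metric closure, and cap all costs at Δμ. Capping loses nothing: if a solution uses j capped edges, we can delete them and restore feasibility with at most j shortest paths between terminals.

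For a small fixed η > 0, round each cost up to a multiple of ημ. Some optimum forest has fewer than 2n edges, so the optimum grows by at most 2nημ ≤ 4η·opt. Finally, subdivide each edge into edges of cost ημ and rescale. The resulting graph has unit costs and diameter O(Δ/η). ◀

Fix an integer k ≥ 2 and a terminal o. A *group* is a set of at most 2k terminals. The next lemma is standard; compare [13, Lemma 4.1].

► **Lemma 7.** *The terminals of a tree T with j ≥ k terminals can be partitioned into groups J with Σ_J smt(J ∪ {o}) ≤ c(T) + 2jΔμ/k.*

**Proof.** Using auxiliary edges of cost zero, root T so that all terminals are leaves and no vertex has more than two children. Repeatedly cut off a lowest subtree with at least k terminals; it has fewer than 2k. Together with the remainder, we get at most j/k + 1 ≤ 2j/k edge-disjoint subtrees. Each one with a terminal can be joined to o at cost at most Δμ. ◀

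The *group cover problem* asks for a cheapest cover of the terminals by groups. Here a closed group J costs smt(J), and an open group costs smt(J ∪ {o}).

► **Corollary 8.** *Theorem 5 remains true if the requests must be group cover problems, for a constant k depending on ε₀.*

**Proof.** The trees of a cover form a feasible solution. Indeed, a terminal set either lies in a closed group of the cover or has all its elements joined to o. Conversely, take an optimum forest, keep its trees with fewer than k terminals, and apply Lemma 7 to the others. This gives a cover of cost at most opt + 2nΔμ/k ≤ (1 + 4Δ/k)·opt. ◀

## 4 An approximation algorithm

We keep n, μ, Δ, k and o from Section 3.1, and put E₀ := 2nΔμ/k. The algorithm repeatedly buys a tree for a closed group and deletes its terminal sets from the instance. At a random moment it stops, buys a tree through o, and completes the solution with the primal-dual method. The graph never changes. We write I for the current instance.

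**Moats.** The primal-dual algorithm [1, 10] maintains a forest H, initially empty. It raises a variable y_U at unit rate for each open component U of H. It adds an edge e between two components once Σ_{U: e∈δ(U)} y_U reaches c(e). It ends with a feasible forest H and with

$$\sum_{U:\,e\in\delta(U)}y_U\le c(e)\quad\text{for all } e\in E, \tag{7}$$

where equality holds on H. The sets U with y_U > 0 are the *moats*.

► **Lemma 9.** *For any nonempty M ⊆ V, we can compute an edge set of cost at most 2Σ_{U∩M=∅} y_U whose union with any tree spanning M is feasible.*

**Proof.** Identify the vertices of M. Scan H in the order of insertion, discard the edges that close a cycle, and prune the rest to a minimal feasible set H′.

Fix a moment of the growth. Regard the current components as nodes, and merge those that meet M into one node ω. The edges of H′ inserted after this moment form a forest on the nodes. By minimality, no closed node other than ω is a leaf of this forest. If j open components avoid M, their degrees and that of ω therefore sum to at most 2j.

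Hence Σ|H′ ∩ δ(U)| ≤ 2j, where U ranges over all growing components. Integrating over time, and using equality in (7), gives the bound. ◀

**The rooted tree.** Lemma 9 rewards us for connecting terminals to o. The next lemma collects such rewards.

► **Lemma 10.** *Given prizes π_v ≥ 0 on the terminals, we can compute in polynomial time a random set M ∋ o and a tree T_M spanning it such that, for every family 𝒥 of disjoint groups,*

$$\mathbb E\,[c(T_M)-\pi(M)]\le\sum_{J\in\mathcal J}\big(0.75\,\mathrm{smt}(J\cup\{o\})-0.55\,\pi(J)\big).$$

**Proof.** Let p := 0.55. Compute x ≥ 0 that minimizes Σ_J x_J(0.75 smt(J∪{o}) − pπ(J)) subject to z_v := Σ_{J∋v} x_J ≤ 1 for all terminals v. The family 𝒥 gives a feasible point.

Let each group J arrive according to an independent Poisson process of rate x_J. A terminal is *hit* once a group containing it has arrived. Put ψ(u) := −ln(1−u)/u and ψ(0) := 1; this function is increasing. Terminal v is *live* until time pψ(pz_v), which is at most λ := −ln(1−p).

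Let M consist of o and the terminals that are hit while live. A terminal v is hit while live with probability exactly pz_v.

When J arrives, we connect its live members to o as follows.

1. Take an optimum tree for J ∪ {o}, root it at o, and prune it to the live members. With auxiliary edges of cost zero, make these members the leaves and give each vertex at most two children.
2. Let each non-leaf vertex pick one of its children uniformly and independently. The *representative* of a vertex is the leaf reached by following the picks.
3. At each vertex with two children, draw a link from the representative of the unpicked child to that of the picked child. Draw one more link from the representative of the root to o.
4. Buy the tree paths of those links whose tails were not hit before this arrival.

Each live member is the tail of one link, and following the links leads to o. By induction over the arrivals, all of M is connected to o.

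Consider an arrival at time t = pψ(u) with u ∈ [0,p]. A live terminal v has pz_v ≥ u, so it was hit earlier with probability 1 − e^{−z_v t} ≥ u. Increasing events of independent variables are positively correlated [12]. Hence any j given live terminals were all hit earlier with probability at least u^j.

A tree edge lies on the link that leaves the representative of its lower end. It lies on one further link for each consecutive branching ancestor that picks towards it. So it lies on more than j links with probability at most 2^{−j}. It is therefore not bought with probability at least Σ_{j≥1} 2^{−j}u^j = u/(2−u).

For arrivals before time p we simply charge the whole tree. The expected cost caused by J is thus at most a·x_J·smt(J∪{o}), where

$$a=\lambda-p\int_0^p\frac{u}{2-u}\,\psi'(u)\,du.$$

We have ψ′(u) = Σ_{j≥0} (j+1)u^j/(j+2), so the integrand is a power series with nonnegative coefficients. Those of u,…,u⁶ are at least 0.25, 0.458, 0.604, 0.702, 0.767 and 0.812. These six terms contribute more than 0.089 to the integral. Since λ < 0.7986, we get a < 0.75. ◀

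**The algorithm.** Put ρ := 1.65 and β := 6/11, so that βρ = 0.9 and ρ − β > 1.1. If I has no terminals, we are done. Otherwise we compute the moats of I.

Let Z range over the nonempty closed sets of fewer than k terminals. We say that Z *owns* a moat U if it contains every terminal set that U splits. Let y(Z) be the sum of y_U over the moats owned by Z. We solve

$$\min\Big\{\sum_Z \xi_Z\big(\mathrm{smt}(Z)-\rho\,y(Z)\big)\ \Big|\ \sum_{Z\text{ owns }U}\xi_Z\le\beta\ \text{ for all moats } U,\ \ \xi\ge0\Big\}. \tag{8}$$

This program is bounded, since each Z owns the singleton moats of its terminals. Put Ξ := 1 + Σ_Z ξ_Z. We take one of the following actions.

- With probability ξ_Z/Ξ, buy an optimum tree for Z, and recurse on the instance I − Z obtained by deleting its terminal sets.
- With probability 1/Ξ, *finish*. Choose in each moat U a terminal v_U of a set that U splits, and put π_v := 2Σ_{U: v_U=v} y_U. Apply Lemma 10 and then Lemma 9.

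► **Theorem 11.** *For every fixed ε₀ > 0 there is a randomized polynomial-time algorithm that returns a feasible solution for any Steiner forest instance. With probability at least 1/2, its cost is at most (1.65+ε₀)·opt.*

**Proof.** We first analyze the algorithm above. Let F* be an optimum forest for I. Call its trees with at least k terminals *major*, and its other trees with terminals *minor*. Their total costs are c_maj and c_min. For a moat U, define:

- g_U := 0.9 if v_U lies in a major tree, and g_U := 2 otherwise;
- s_U := 1 if some tree of F* has exactly one edge in δ(U), and s_U := 0 otherwise;
- q_U := 1 if the terminals of some minor tree own U, and q_U := 0 otherwise.

Let C be the expected cost of finishing. The edges from Lemma 9 cost at most Σ_{v∉M} π_v. We use Lemma 10 with the groups that Lemma 7 gives for the major trees, and obtain

$$C\le 0.75\,c_{\rm maj}+\sum_U g_Uy_U+E_0. \tag{9}$$

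Put drop(Z) := opt(I) − opt(I − Z). Suppose that Z owns U, and that a tree of F* has a single edge e in δ(U). Any terminal set that needs e is split by U, and so lies in Z. All such edges can be removed simultaneously once Z is deleted. By (7), drop(Z) is therefore at least the sum of s_U y_U over the moats owned by Z.

Giving the value β to the terminals of each minor tree is feasible for (8). The optimality of ξ and the constraints of (8) then give

$$\sum_Z\xi_Z\big(\mathrm{smt}(Z)-\rho\,\mathrm{drop}(Z)\big)\le\beta\,c_{\rm min}+0.9\sum_U(1-s_U-q_U)\,y_U. \tag{10}$$

Let n_maj(U) and n_min(U) count the edges of major and of minor trees in δ(U). We claim that

$$g_U+0.9\,(1-s_U-q_U)\le 0.9\,n_{\rm maj}(U)+1.1\,n_{\rm min}(U). \tag{11}$$

Let T be the tree containing v_U. It has an edge in δ(U). If its terminals do not own U, then a second tree has one as well. The following cases are exhaustive.

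| Case | Left side at most | Right side at least |
|---|---|---|
| T major, one edge in δ(U) | 0.9 | 0.9 |
| T major, several edges | 1.8 | 1.8 |
| T minor and owns U, one edge | 1.1 | 1.1 |
| T minor and owns U, several edges | 2 | 2.2 |
| T minor and does not own U, s_U = 1 | 2 | 2 |
| T minor and does not own U, s_U = 0 | 2.9 | 4 |

Multiply (11) by y_U and sum over the moats. By (7), the right side is at most 0.9c_maj + 1.1c_min. Adding (9) and (10) thus yields

$$C+\sum_Z\xi_Z\big(\mathrm{smt}(Z)-\rho\,\mathrm{drop}(Z)\big)\le\rho\,\mathrm{opt}(I)+E_0. \tag{12}$$

We now show, by induction on the number of terminal sets, that the expected cost on I is at most ρ·opt(I) + E₀. By the induction hypothesis, Ξ times this cost is at most

$$C+\sum_Z\xi_Z\big(\mathrm{smt}(Z)+\rho\,\mathrm{opt}(I)-\rho\,\mathrm{drop}(Z)+E_0\big).$$

By (12), this is at most Ξ(ρ·opt(I) + E₀), as required.

For the initial instance of spread at most Δ, we have E₀ ≤ (4Δ/k)·opt. So for any fixed η > 0, a large constant k gives expected ratio at most 1.65 + η. This margin also absorbs the error from simulating the random choices with polynomially many bits.

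By Markov's inequality, one run has ratio at most (1+η)(1.65+η) with probability at least η/(1+η). We answer each request of Theorem 5 with the best of logarithmically many runs. Then all answers have this ratio with probability at least 1/2. Choosing η and the loss in Theorem 5 small enough completes the proof. ◀

## 5 Conclusion

Up to a factor of 1+ε, the Steiner forest problem is a sequence of covering problems over groups of constantly many terminals. Each group is either a union of terminal sets or is attached to one common root. Any future approximation algorithm may therefore assume bounded spread.

We do not claim that 1.65 is the limit of this approach. The reduction also builds each subproblem from the solution of the previous one, so it does not give a single linear programming relaxation of the original instance. We therefore do not resolve the question in [16] of finding an efficiently solvable formulation with an integrality gap far below 2.
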